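# Constant-Factor Approximation of $p$-Mean Welfare for Fixed $p<0$ and Submodular Utilities in Time $N^{O(\log\log N)}$, with a Matching ETH Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to allocate $m$ indivisible goods to $k$ persons so as to maximize the $p$-mean of their utilities. Negative values of $p$ interpolate between Nash welfare and max-min fairness. For every fixed rational $p<0$ and monotone submodular utilities given by value oracles, we give a deterministic algorithm whose approximation ratio depends only on $p$. It runs in time $N^{O(\log\log N)}$ on inputs of size $N$.

Under the Exponential Time Hypothesis (ETH), this running time is optimal up to a constant factor in the exponent, even for additive utilities. The optimal exponent is $\Theta\big(\log\log N/\log(1+1/|p|)\big)$. The main tool is a reduction that turns any approximation algorithm for a slightly extended problem into a much better one, using polynomially many calls to it.

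## 1. Introduction

A standard way to trade efficiency against fairness in dividing indivisible goods is to maximize a generalized mean of the utilities. There are $k$ persons and $m$ goods. Person $i$ has a monotone submodular, integer-valued utility function $u_i$ with $u_i(\emptyset)=0$, given by a value oracle. An allocation $A$ consists of disjoint bundles $A_1,\dots,A_k$, and its *$p$-mean welfare* is

$$M_p(A)=\Big(\frac1k\sum_i u_i(A_i)^p\Big)^{1/p}.$$

The size of the input is $N=k+m+b$, where $b$ is the bit length of the largest utility.

Constant factors are available in polynomial time for every fixed $p\in[0,1]$. If $p>0$, the functions $u_i^p$ are submodular and the greedy algorithm of [17] applies. The limit $p=0$ is Nash welfare. Cole and Gkatzelis [13] obtained a constant for it in the additive case, and Li and Vondrák [20] in the submodular case.

The limit $p=-\infty$ is max-min fair allocation, or the Santa Claus problem [6]. For additive utilities, Asadpour and Saberi [1] gave an $O(\sqrt k\log^3k)$-approximation. This ratio has since been improved to $O(\sqrt k)$ [12]. Chakrabarty, Chuzhoy, and Khanna [9] obtained $m^\epsilon$ in polynomial time and a polylogarithmic ratio in quasi-polynomial time. Bamas, Morell, and Rohwedder [4] extended both results to submodular utilities. For the special case of max-min degree arborescence, Li [19], improving on [5], reached a constant in expected time $N^{O(\log N)}$. On the negative side, Azar, Panigrahi, and Vardi [2] recently ruled out polylogarithmic ratios in polynomial time under a weak form of ETH.

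Much less is known for $-\infty<p<0$, a range that includes the harmonic mean. Approximation schemes exist for identical additive utilities and for a constant number of additive persons [14]. In general, the best published ratio we know of is $O(k)$ [7, 11], even for additive utilities.

Our starting point is an observation in [1, Section 5.1]. For a given $\alpha>48\log k$, all but $O(k/(\alpha^2\log k))$ persons can be given an $\Omega(1/(\alpha\log^3k))$ fraction of the max-min optimum. By Markov's inequality, a good approximation of $M_{-2}$ would give a bound of this shape for all $\alpha$ at once. This suggests that finite negative means may be much easier than the minimum. We determine how much easier they are.

Fix a rational $p<0$ and put $\lambda=\ln(1+1/|p|)$. We give a deterministic algorithm whose ratio is a constant depending only on $p$, and whose running time is

$$N^{O(1+(\ln\ln m)/\lambda)}$$

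(Theorem 10). Under ETH, every deterministic constant-factor algorithm needs time $N^{\Omega((\ln\ln N)/\lambda)}$, even for additive utilities (Theorem 14). The constants hidden in the two exponents do not depend on $p$.

Here is the idea. Put $q=-p$, so that the task is to minimize the *cost* $\sum_i u_i(A_i)^{-q}$. As in [1], a person is served either by one large good, chosen by a matching, or by many small goods. Suppose that we can approximate the cost within a factor $\rho$. We use this ability to collect $O(\log\rho)$ allocations, each of cost $O(\rho)$ times the optimum. Together they contain enough bundles of small goods that the remaining persons have a cheap matching.

A person who relies on one of these bundles then takes only about a $1/h$ share of it. This multiplies her cost by about $h^q$, but it divides by $h$ the cost of everyone she displaces, directly or indirectly. Balancing $h^q$ against $\rho/h$ gives a new ratio of about $\rho^{q/(q+1)}$. After $O(\log\log m)$ repetitions the ratio is constant.

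Several ingredients have earlier sources. Trees of displaced persons, and their pruning, come from [8, 9]. Our rounding lemma is a version of the slot construction of Shmoys and Tardos [22]. The greedy procedure of Section 3 is related to the recursive greedy method of [10] and to the blocking costs of [19]. The lower bound has the same outline as that of [2]: a path fixes an assignment one block at a time, keeps only short records of earlier blocks, and pays geometrically decreasing costs. Our records are subsets, as in the integrality gap instances of [3, 18]. The test we apply to them needs no PCP theorem, and it yields an exponent that matches the algorithm.

Section 2 describes the algorithm, Section 3 its main subroutine, and Section 4 the analysis. Section 5 proves the lower bound.

## 2. Description of the Algorithm

Throughout, $q=-p$ is a fixed positive rational and $\gamma=q/(q+1)=e^{-\lambda}$. We write $\log$ for $\log_2$ and assume $m\ge16$. The notation $O_q$ hides constants that depend on $q$. Polynomial bounds may have coefficients that depend on $q$, but their degrees are absolute constants.

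An allocation may leave some goods *free*. Its cost is

$$\Phi(A)=\sum_i u_i(A_i)^{-q},\qquad\text{where } 0^{-q}=\infty \text{ and } \infty^{-q}=0.$$

OPT denotes the minimum cost. Approximating the cost within $\rho$ is the same as approximating $M_p$ within $\rho^{1/q}$.

Costs may be irrational, so the algorithm computes with $c(x)$, the least integer power of two that is at least $x^{-q}$. We set $c(0)=\infty$, $c(\infty)=0$, and $\hat\Phi(A)=\sum_i c(u_i(A_i))$. Then $\Phi\le\hat\Phi\le2\Phi$.

**Instances and solvers.** The recursion needs a slightly larger class of instances. The goods of an *instance* are some of the $m$ input goods, together with auxiliary goods. Each person has a possibly empty set of goods that *satisfy* her, and a bundle containing one of them has utility $\infty$. On other bundles she ignores the auxiliary goods, and her utility is either one of the input functions or zero.

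A *$\rho$-solver* returns an allocation of cost at most $\rho\cdot\mathrm{OPT}$ on every instance with finite OPT. It reports every other instance as infeasible.

A minimum-cost matching of persons to goods, with edge costs $c(u_i(\{j\}))$, is a $2m^q$-solver. Indeed, every nonempty bundle contains a good worth at least $1/m$ of the bundle.

**Weightings.** A *weighting* of a set $S$ for person $i$ is a function $w:S\to[0,\infty]$ with $w(T)\le u_i(T)$ for all $T\subseteq S$. Here $w(T)=\sum_{j\in T}w(j)$. The weighting is *exact* if $w(S)=u_i(S)$.

Exact weightings are easy to compute. If $u_i(S)$ is finite, take the marginal values of the goods in any fixed order [17]. Otherwise give weight $\infty$ to the satisfying goods and $0$ to the rest.

We also use the following fact. If goods are dealt cyclically into parts in order of decreasing weight, then the weights of any two parts differ by at most the largest single weight.

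**Improving a solver.** Suppose we have a $\rho$-solver, where $\rho$ is a power of two and $2\le\rho\le4m^q$. Set

$$Q=2^{\lceil q\rceil},\qquad \delta=\frac1{200Q},\qquad K=606Q^3,$$

$$\ell=1+\frac4\delta\log\rho,\qquad h=\lceil\rho^{1/(q+1)}\rceil,\qquad s=h\ell .$$

An *option* is a pair $(i,\theta)$, where $i$ is a person and $0<\theta<\infty$. It represents an offer of utility $\theta$ from small goods. An allocation $B$ *backs* this option if some subset of $B_i$ has a weighting of total at least $2s\theta$ in which every weight is at most $\theta$. We store this subset and its weighting with the option.

For a set $X$ of options, let $G(X)$ be the minimum cost of a matching that gives every person either a good or one of her own options in $X$. Good $j$ costs $c(u_i(\{j\}))$ for person $i$, and option $(i,\theta)$ costs $c(\theta)$. The function $G$ ignores all conflicts caused by the goods that back the options. These conflicts are resolved only at the end.

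> **Algorithm 1: Improving a $\rho$-solver.**
>
> 1. Run the solver and call its allocation $B^1$. If the instance is infeasible or $\Phi(B^1)=0$, return this answer.
> 2. For each person $i$ with $u_i(B^1_i)<\infty$, put $\theta_i=u_i(B_i^1)/(2s)$. Let $X_1$ consist of the options $(i,\theta_i)$ for which every good of $B^1_i$ is worth at most $\theta_i$ to $i$.
> 3. For each guess $V=2^{-e}\hat\Phi(B^1)$, where $e=0,\dots,\log\rho$:
>    - (a) For $t=2,\dots,\ell$, run a *phase* (Section 4.2). It produces an allocation $B^t$ and some options backed by $B^t$. Add these options to $X_{t-1}$ to form $X_t$.
>    - (b) Merge an optimal matching for $G(X_\ell)$ with $B^1,\dots,B^\ell$ (Section 4.3).
> 4. Return the merged allocation with the least $\hat\Phi$.

## 3. Reserving Goods

A phase must set goods aside while keeping the cost of the remaining allocation low. Repeatedly solving the whole instance would multiply the solver's errors. We instead ask the solver to repair the current allocation, in an instance where undisturbed persons cost nothing. Its errors then add up.

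We begin with two elementary lemmas. The first holds for any number $\ell\ge2$ of allocations.

**Lemma 1.** *Let $A^1,\dots,A^\ell$ be allocations, and let each bundle $A_i^t$ carry a weighting $w_i^t$. In polynomial time one can find $\ell$ new allocations such that each good is allocated in as many new allocations as old ones. Moreover, the following hold for each person $i$ in each new allocation.*

*(a) She receives only goods of $\bigcup_tA_i^t$. If $\sum_t|A_i^t|=\ell$, she receives exactly one.*

*(b) Her utility is at least $\ell^{-2}\min_t w_i^t(A_i^t)$.*

*(c) If only one bundle $A_i^t$ is nonempty, and its weights are at most $\theta<\infty$, her utility is at least $\big(w_i^t(A_i^t)-(\ell-1)\theta\big)/\ell$.*

*Proof.* For each person $i$, list the pairs $(j,t)$ with $j\in A_i^t$ in order of their weights $w_1\ge w_2\ge\cdots$. Cut the list into blocks of $\ell$ entries, the last of which may be shorter. Form a bipartite multigraph between blocks and goods, with one edge for each entry.

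This graph has maximum degree at most $\ell$. By König's edge-coloring theorem, its edges can be split into $\ell$ matchings in polynomial time. These matchings are the new allocations. Each contains exactly one entry of every full block. The statement about goods and part (a) follow.

The entries received by $i$ have total weight at least

$$w_\ell+w_{2\ell}+\cdots\ \ge\ \frac1\ell\sum_{e\ge\ell}w_e .$$

This gives (c). For (b), some index $t$ does not occur among the first $\ell-1$ entries, so the right-hand side is at least $w_i^t(A_i^t)/\ell$. At least a $1/\ell$ fraction of the received weight comes from a single old bundle, and that weight is a lower bound on her utility. □

The next lemma lets us express a budget as a matching constraint. The solver has to obey such a constraint exactly, however large $\rho$ is.

**Lemma 2.** *Given $n\ge1$ objects with nonnegative rational prices, one can list in polynomial time $O(n^3)$ multisets of numbers, called tokens, with the following properties. Each multiset has fewer than $2n$ tokens. For every set $\Lambda$ of objects, some listed multiset has sum at most four times the total price of $\Lambda$, and it contains, for each object of $\Lambda$, a separate token at least as large as that object's price.*

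*Proof.* The empty multiset serves $\Lambda=\emptyset$. Otherwise let $\pi_1\ge\pi_2\ge\cdots$ be the prices in $\Lambda$, padded with zeros, and let $E=\lceil\log n\rceil$. For $0\le e\le\lfloor\log n\rfloor$, take $2^e$ tokens of size $\tau_e$. Here $\tau_e$ is the least number in $\{\pi_12^{-a}:a=0,\dots,E\}$ that is at least $\pi_{2^e}$. These tokens cover positions $2^e,\dots,2^{e+1}-1$.

We have $\tau_e\le2\pi_{2^e}+\pi_1/n$ and $\sum_{e\ge1}2^e\pi_{2^e}\le2\sum_{t\ge2}\pi_t$. Hence the tokens sum to at most $4\sum_t\pi_t$.

There are at most $n$ choices for $\pi_1$. For each, there are at most $2^{2E+1}\le8n^2$ monotone sequences $(\tau_e)$. We list them all. □

**Requests and servers.** We will use the reservation procedure twice, so we describe it abstractly. Let $I$ be an instance whose set of goods $R$ has size $n$.

A *request* $x$ specifies which subsets of $R$ are *sufficient* for it. It also specifies which pairs $(C,\nu)$ are *claims* for it, where $C\subseteq R$ and $\nu$ is a probability distribution on $C$. A set is *ample* for $x$ if, whenever it is split into two possibly empty parts, one part is sufficient.

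A *$\sigma$-server* receives a request $x$, an instance $I'$ whose goods include $R$, and a number $V'>0$. It either gives up, or returns a finite-cost allocation of $I'$ and a claim for $x$ whose goods are free in that allocation. If some allocation of $I'$ of cost at most $V'$ leaves a sufficient set free, the server must return an answer of cost at most $\sigma V'$.

The inputs of the reservation procedure are:

- the instance $I$ and numbers $V,\Gamma>0$;
- a finite set $\mathcal X$ of requests, with a $\sigma$-server for some $\sigma\ge\rho$;
- a monotone submodular function $g:2^{\mathcal X}\to\mathbb Q_{\ge0}$ with $g(\emptyset)=0$.

Put $U=6Q^2\sigma V$. The procedure maintains a finite-cost allocation $B$ and a set $Z$ of accepted requests. Each $x\in Z$ has a gain $\omega_x$, a claim $(C_x,\nu_x)$, and a set $H_x\subseteq C_x$ of goods that it still holds. The sets $H_x$ are disjoint and free in $B$.

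**Anchors, lots, and prices.** These are defined afresh in every iteration.

A person with infinite utility keeps one satisfying good, her *anchor*, and releases the rest. Every other person $i$ sorts $B_i$ by decreasing weight in an exact weighting $w$. Her first good is her anchor. Her other goods are grouped into consecutive pairs, possibly followed by a single good. We call these groups *lots*. Such a lot $D$ has price

$$\frac{c(u_i(B_i))}{U}\cdot\frac{\max_{j\in D}w(j)}{u_i(B_i)}.$$

In addition, each good $j\in H_x$ forms a lot by itself, with price $\omega_x\nu_x(j)/(\delta\Gamma)$.

**The repair instance.** Apply Lemma 2 to the lots. If there are no lots, use only the empty multiset. For each listed multiset $\tau$, build an instance $I_\tau$ from $I$ as follows.

- Add the tokens as auxiliary goods.
- Let each person of $I$ also be satisfied by her anchor.
- For each lot add a *keeper*, who is satisfied by any good of the lot or by any token at least as large as its price.
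- For each lot of two goods add a *guard*, who is satisfied by either good.

Keepers and guards value nothing else. The instance $I_\tau$ has at most $3n$ goods and at most $n$ persons.

Let $B'$ be a finite-cost allocation of $I_\tau$. We may assume that each keeper and each guard holds exactly one good, which satisfies her. A lot is *broken* if its keeper holds a token.

To *apply* $B'$, give each person $i$ of $I$ the set $B'_i\cap R$, together with those goods of her own lots that are held by keepers and guards. Likewise, shrink each $H_x$ to the goods held by keepers. An unbroken lot is thus returned whole, and a broken lot loses exactly one good.

> **Algorithm 2: Reserving goods.**
>
> 1. Replace $g$ by $\min(g,\Gamma)$ and set $Z=\emptyset$. Let $B$ be the $\rho$-solver's allocation for $I$. Give up if there is none or if $\hat\Phi(B)>U$.
> 2. While $g(Z)<\delta\Gamma$:
>    - (a) Form the anchors, lots, and prices.
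>    - (b) Call the server on $(x,I_\tau,V')$ for every request $x$ with $\omega:=g(Z\cup\{x\})-g(Z)>0$, every listed $\tau$, and every $V'=2^eV/|\mathcal X|$ with $e=0,\dots,\lceil\log(Q^2|\mathcal X|)\rceil$. The *expense* of an answer $B'$ is $\hat\Phi(B')/U$, evaluated in $I_\tau$, plus the sum of the tokens in $\tau$.
>    - (c) Choose an answer of expense at most $50\,\omega/\Gamma$, or give up if there is none. Apply it. Add $x$ to $Z$ with the returned claim $(C_x,\nu_x)$, and set $\omega_x=\omega$ and $H_x=C_x$.
> 3. Return $B$ and $Y=\{x\in Z:\nu_x(H_x)\ge1/2\}$, with the claims and the sets $H_x$.

Truncating $g$ preserves monotonicity and submodularity. There are at most $|\mathcal X|$ iterations, so the number of server calls is polynomial in $n$ and $|\mathcal X|$.

**Lemma 3.** *Every iteration starts with $\Phi(B)\le2U$. If Algorithm 2 does not give up, its output satisfies $\Phi(B)\le K\sigma V$ and $g(Y)\ge\delta\Gamma/2$.*

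*Proof.* Consider applying an answer $B'$. A person who loses her anchor has new cost at most her cost in $B'$. A person of infinite utility who keeps her anchor still has cost zero.

Now take a person of finite utility who keeps her anchor. She also retains one good of each pair. If her weights are $w_1\ge w_2\ge\cdots$, she retains weight at least $w_1+w_3+w_5+\cdots$. So she loses a fraction $f\le1/2$ of her weight. By convexity, $(1-f)^{-q}\le1+2Qf$. Her cost therefore grows by at most $2QU$ times the total price of her broken lots.

The prices of all broken lots sum to at most the sum of the tokens. Thus $\Phi(B)$ grows by at most $2QU$ times the expense. The gains $\omega_x$ add up to $g(Z)$, so the expenses so far total at most $50g(Z)/\Gamma$. Hence

$$\Phi(B)\le U\big(1+100Q\,g(Z)/\Gamma\big).$$

This is at most $2U$ while $g(Z)<\delta\Gamma$. At the end $g(Z)\le\Gamma$, so it is at most $101QU=K\sigma V$.

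A request $x\in Z\setminus Y$ has lost goods of total price more than $\omega_x/(2\delta\Gamma)$. Comparing with the total expense gives

$$\sum_{x\in Z\setminus Y}\omega_x\le100\,\delta\, g(Z)\le g(Z)/2.$$

By submodularity, $g(Y)\ge\sum_{x\in Y}\omega_x\ge g(Z)/2\ge\delta\Gamma/2$. □

**Lemma 4.** *Suppose that $I$ has an allocation $O$ with $\Phi(O)\le V$, and that some $X^*\subseteq\mathcal X$ has $g(X^*)\ge\Gamma$. Suppose also that the requests $x\in X^*$ have pairwise disjoint ample sets $C_x^*$ that are free in $O$. Then Algorithm 2 does not give up.*

*Proof.* Step 1 succeeds because $\hat\Phi(B)\le2\rho V\le U$. Fix an iteration.

If the anchor of a person lies in $O_i$, call $i$ her *parent*. If it lies in $C_x^*$, her parent is $x$. Otherwise she has no parent. Let $P_x$ be the set of persons whose chain of parents reaches $x$, and put

$$R_x=C_x^*\cup\bigcup_{i\in P_x}O_i,\qquad V_x=4^q\sum_{i\in P_x}u_i(O_i)^{-q}.$$

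The sets $P_x$ are pairwise disjoint, and so are the sets $R_x$. A person's anchor lies in $R_x$ exactly when she belongs to $P_x$. Let $\Lambda_x$ be the set of lots that meet $R_x$, and let $\tau_x$ be the multiset that Lemma 2 provides for $\Lambda_x$.

We claim that $I_{\tau_x}$ has an allocation of cost at most $V_x$ that leaves a sufficient set for $x$ free. Consider two allocations.

- In $A^1$, each person of $I$ has her anchor, and each guard has both goods of her lot.
- In $A^2$, each $i\in P_x$ has $O_i$, and each other person of $I$ has her anchor.

All remaining bundles are empty. Apply Lemma 1 to $A^1$ and $A^2$, with exact weightings for the utilities of $I_{\tau_x}$. In both new allocations, each guard has exactly one good of her lot. Each $i\in P_x$ has utility at least $u_i(O_i)/4$, and the other persons of $I$ have infinite utility.

Every good of $C_x^*$ is free in $A^2$, so it is free in at least one new allocation. Since $C_x^*$ is ample, one of the two leaves a sufficient subset of $C^*_x$ free. Take that allocation.

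It remains to satisfy the keepers. Those of the lots in $\Lambda_x$ receive tokens. The goods of any other lot can be held only by its guard, so one of them is free. This good lies outside $R_x$, and we give it to the keeper. This proves the claim.

Let $V'_x$ be the least value tried in step 2(b) that is at least $V_x$. It exists because $V_x\le Q^2V$, and it satisfies $V'_x\le2V_x+V/|\mathcal X|$. Hence $\sum_{x\in X^*}V'_x\le3Q^2V$. By the claim, the server answers each call $(x,I_{\tau_x},V'_x)$. The rounded costs of these answers total at most $6Q^2\sigma V=U$.

By Lemma 3, the total price of all lots is at most $2\Phi(B)/U+g(Z)/(\delta\Gamma)\le5$. Each lot belongs to at most two of the sets $\Lambda_x$. So the tokens of all the $\tau_x$ sum to at most $40$, and the expenses of these answers total at most $41$.

On the other hand, submodularity shows that the marginal gains of the requests in $X^*$ total at least $\Gamma-g(Z)\ge\frac{41}{50}\Gamma$. Therefore some request with positive gain $\omega$ has an answer of expense at most $50\,\omega/\Gamma$. □

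## 4. Analysis

Fix an instance $I$ with $0<\mathrm{OPT}<\infty$. In Section 4.1 we use Algorithm 2 to reserve goods for a single option. In Section 4.2 we use it again to reserve goods for many options, which lowers $G$. Section 4.3 turns the resulting matching into an allocation, and Section 4.4 completes the recursion.

### 4.1. Serving One Option

We regard an option $(i,\theta)$ as a request. Let $R_{i,\theta}$ be the set of goods $j$ of $I$ with $u_i(\{j\})\le\theta$. In this subsection $u_i$ always denotes the utility in $I$.

A set is sufficient if it is contained in $R_{i,\theta}$ and has utility at least $8s\theta/\delta$. A claim is a set $C\subseteq R_{i,\theta}$ with $u_i(C)\ge4s\theta$, together with the distribution proportional to an exact weighting of $C$.

**Lemma 5.** *There is a $K\rho$-server for options. On an instance with $n'$ goods, it makes polynomially many calls to the $\rho$-solver, each on at most $3n'$ goods.*

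*Proof.* Suppose we are given $(i,\theta)$, $I'$, and $V'$. Treat each good $j\in R_{i,\theta}$ as a request whose only sufficient set, and only claim, is $\{j\}$. This set is ample. Deleting $j$ and calling the solver is a $\rho$-server for these requests.

Run Algorithm 2 on $I'$ with these requests, cost bound $V'$, function $g=u_i$, and $\Gamma=8s\theta/\delta$. On subsets of $R_{i,\theta}$, the function $u_i$ is finite, monotone, and submodular.

If the run gives up, so does the server. Otherwise Lemma 3 gives an allocation of cost at most $K\rho V'$ and a free set $Y\subseteq R_{i,\theta}$ with $u_i(Y)\ge4s\theta$. We return $Y$ as the claim. If some allocation of cost at most $V'$ leaves a sufficient set free, then Lemma 4 applies with that set as $X^*$, so the run does not give up. □

### 4.2. Lowering the Matching Cost

The options of $X_1$ are backed by $B^1$, through exact weightings. Every person without such an option has a good in $B_i^1$ worth at least $u_i(B_i^1)/(2s)$. Hence

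$$G(X_1)\le2(2s)^q\rho\cdot\mathrm{OPT}.\tag{1}$$

The next lemma is Shapley's observation [21] that vertices on the same side of an assignment problem are substitutes. We include its proof.

**Lemma 6.** *If $G(X)$ is finite, then $Y\mapsto G(X)-G(X\cup Y)$ is monotone and submodular.*

*Proof.* Monotonicity is clear. Let $X\subseteq S\subseteq S'$, and let $x\notin S'$ be an option. We must show that

$$G(S\cup\{x\})+G(S')\le G(S)+G(S'\cup\{x\}).$$

Take optimal matchings $M$ for $S$ and $M'$ for $S'\cup\{x\}$. If $M'$ does not use $x$, the inequality is immediate.

Otherwise $x$ is an end of a path in $M\triangle M'$. Both matchings cover every person, so the other end is a good or option used only by $M$. Exchange the two matchings along this path. The result is a matching for $S\cup\{x\}$ and a matching for $S'$, with the same total cost as before. □

We can now specify phase $t$. It runs Algorithm 2 on $I$ with the server of Lemma 5, cost bound $Q^2V$, and

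$$\mathcal X=\{(i,2^e): i\text{ a person},\ e=0,\dots,b\},$$

$$g(Y)=G(X_{t-1})-G(X_{t-1}\cup Y),\qquad \Gamma=G(X_{t-1})/2.$$

If $\Gamma=0$ or the run gives up, set $B^t=B^1$ and $X_t=X_{t-1}$. Otherwise set $X_t=X_{t-1}\cup Y$. In this case, form $B^t$ from the returned allocation by adding $H_x$ to the bundle of $i$ for each $x=(i,\theta)\in Y$.

The set $H_x$ carries at least half the weight of its claim, hence at least $2s\theta$. Each of its weights is at most $\theta$. So $B^t$ backs every option in $Y$.

**Lemma 7.** *If $V\ge\mathrm{OPT}$, then $\Phi(B^t)\le K^2Q^2\rho V$ for all $t$, and $G(X_\ell)\le4(96s/\delta)^qV$.*

*Proof.* The first bound follows from Lemma 3 with $\sigma=K\rho$, and from $\Phi(B^1)\le\rho V$.

Write $G^*=2(96s/\delta)^qV$. We show that phase $t$ does not give up if $G(X_{t-1})>2G^*$.

Let $O$ be an optimal allocation and let $T_i=u_i(O_i)$. When $T_i$ is finite, let $\theta_i$ be the integer power of two with

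$$\frac{\delta T_i}{96s}<\theta_i\le\frac{\delta T_i}{48s}.$$

Following the terminology of [1], call $i$ a *flow person* if $T_i$ is finite and every good of $O_i$ is worth less than $\theta_i$ to her. Some good of $O_i$ is worth at least $1$, so $(i,\theta_i)\in\mathcal X$ for each flow person. Let $X^*$ be the set of these options.

Match each flow person to her option, and every other person to her best good in $O_i$. This shows that $G(X_{t-1}\cup X^*)\le G^*$. Hence $g(X^*)\ge\Gamma$.

For each flow person, deal $O_i$ into two parts according to an exact weighting. Each part has weight at least $(T_i-\theta_i)/2\ge T_i/3$. She keeps one part, and the other becomes $C^*_{(i,\theta_i)}$. The remaining allocation costs at most $3^qV\le Q^2V$.

The set $C^*_{(i,\theta_i)}$ is ample, because any split of it has a part of weight at least $T_i/6\ge8s\theta_i/\delta$. So Lemma 4 applies, and the phase does not give up.

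By Lemma 3, such a phase has $G(X_t)\le(1-\delta/4)\,G(X_{t-1})$. No phase increases $G$. By (1), $G(X_1)\le\rho G^*$. Since $(1-\delta/4)^{\ell-1}\le1/\rho$, we obtain $G(X_\ell)\le2G^*$. □

### 4.3. Merging the Allocations

**Lemma 8.** *Suppose $G(X)$ is finite and each option of $X$ is backed by one of the finite-cost allocations $B^1,\dots,B^\ell$. In polynomial time one can find an allocation of cost at most*

$$\ell^{2q}\Big(G(X)+\frac2h\sum_{t=1}^\ell\Phi(B^t)\Big).$$

*Proof.* Take an optimal matching for $G(X)$. A person matched to a good is *anchored*, and that good is her anchor. Partition the other persons into sets $D_1,\dots,D_\ell$ so that $B^t$ backs the options used by $D_t$.

Fix $t$. For each $i\in D_t$ with option $(i,\theta)$, deal the backing subset of $B_i^t$ into $h$ parts. Each part has weight at least

$$2s\theta/h-\theta=(2\ell-1)\theta .$$

Define the parent of an anchored person to be the part that contains her anchor, or the anchored person whose bundle in $B^t$ contains it. She has at most one parent. Different parts therefore have disjoint sets of descendants.

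For each $i\in D_t$, choose the part whose descendants have the least total rounded cost in $B^t$. Let $P_t$ be the set of descendants of the chosen parts. Then

$$\sum_{i\in P_t}u_i(B_i^t)^{-q}\le\frac{\hat\Phi(B^t)}h\le\frac{2\Phi(B^t)}h.\tag{2}$$

Define $A^t$ as follows. Each person of $D_t$ gets her chosen part, and each $i\in P_t$ gets $B_i^t$. Every other anchored person gets her anchor, and everyone else gets nothing. These bundles are disjoint, because a person whose anchor lies in a bundle of the first two kinds belongs to $P_t$.

Apply Lemma 1 to $A^1,\dots,A^\ell$. Use the backing weights on the chosen parts and exact weightings elsewhere, and take any one of the new allocations. By part (c), a person with option $(i,\theta)$ has utility at least $\theta$. By part (b), an anchored person $i$ with anchor $j$ has cost at most

$$\ell^{2q}\max_tu_i(A_i^t)^{-q}\le\ell^{2q}\Big(u_i(\{j\})^{-q}+\sum_{t:\,i\in P_t}u_i(B_i^t)^{-q}\Big).$$

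Summing over all persons and using (2) proves the lemma. □

### 4.4. The Recursion

**Lemma 9.** *Algorithm 1 is an $O_q\big((\log\rho)^{3q+1}\rho^{\gamma}\big)$-solver. On a feasible instance with $n$ goods it takes time polynomial in $n+N$, counting each call to the $\rho$-solver as one step. Each call is on at most $9n$ goods.*

*Proof.* We have $\mathrm{OPT}\le\hat\Phi(B^1)\le2\rho\cdot\mathrm{OPT}$. So some guess satisfies $\mathrm{OPT}\le V\le2\,\mathrm{OPT}$. For this guess, Lemmas 7 and 8 give an allocation of cost at most

$$\ell^{2q}\Big(4\big(96h\ell/\delta\big)^q+\frac{2\ell K^2Q^2\rho}{h}\Big)V .$$

Here $\ell=O_q(\log\rho)$, $h^q\le2^q\rho^\gamma$, and $\rho/h\le\rho^\gamma$. Step 4 loses at most another factor of two. This proves the ratio.

There are $O_q(\log^2m)$ phases over all guesses. Each consists of two nested levels of Algorithm 2, with at most $n(b+1)$ requests at either level. Each level at most triples the number of goods. All prices and bounds are rationals of polynomial length. They are not passed to the solver, which sees only the input utilities and the sets of satisfying goods. □

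**Theorem 10.** *Fix a rational $p<0$ and let $\lambda=\ln(1+1/|p|)$. For monotone submodular utilities given by value oracles, there is a deterministic algorithm that finds an allocation whose $p$-mean welfare is at least $1/C_p$ times the optimum, where $C_p$ depends only on $p$. It runs in time $O_p\big(N^{a(1+(\ln\ln m)/\lambda)}\big)$, where $a$ is an absolute constant.*

*Proof.* Since $\gamma<\sqrt\gamma$, there is a constant $\rho^*=\rho^*(q)$ with the following property. For $\rho\ge\rho^*$, the ratio in Lemma 9, rounded up to a power of two, is at most $\rho^{\sqrt\gamma}$.

Start from the matching solver, with its ratio rounded up to a power of two that is at most $4m^q$. Apply Algorithm 1 up to $r$ times, stopping early if the ratio drops below $\rho^*$. The resulting ratio for the cost is at most

$$\max\big\{\rho^*,\ (4m^q)^{\gamma^{r/2}}\big\}.\tag{3}$$

For $r=\lceil2\ln(\log m)/\lambda\rceil$ we have $\gamma^{r/2}\le1/\log m$. So (3), and hence its $q$-th root, is bounded in terms of $q$ alone.

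Every instance in the recursion has at most $9^rm$ goods. Each call therefore takes $O_q\big((9^rN)^{a_0}\big)$ steps, counting recursive calls as single steps, for an absolute constant $a_0$. Since $r=O_q(\log\log m)$, this is at most $N^{a_0+1}$ once $N$ is large in terms of $q$. The recursion has depth at most $r+1$, which gives the stated time. □

## 5. A Matching Lower Bound

We use ETH in the following form, which is equivalent to the usual one by the sparsification lemma [16]. There is an $\eta>0$ such that no deterministic algorithm decides 3-SAT formulas with $\mu$ clauses in time $O(2^{\eta\mu})$.

We also use Hoeffding's bound for sampling without replacement [15]. Suppose a fraction $f$ of a set is marked, and take a uniformly random $n$-subset. Its marked fraction is at least $f+\xi$ with probability at most $e^{-2\xi^2n}$. The same bound holds for the event that it is at most $f-\xi$.

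The parameters of Algorithms 1 and 2 play no role in this section, and we reuse some of their letters.

### 5.1. The Construction

Take a formula with $\mu$ clauses, where $\mu$ is large in terms of $q$, and an integer $L$ with $2\le L\le\mu^{1/10}$. Split the clauses into $L$ groups of at most $\lceil\mu/L\rceil$ clauses each.

A *label* of a group is an assignment to its variables that satisfies its clauses. Labels of two groups are *consistent* if they agree on their common variables. The formula is satisfiable exactly when the groups have pairwise consistent labels. Set

$$D=24\lceil\mu/L\rceil,\qquad w=\lfloor D/L^3\rfloor,\qquad d=\binom Dw^{L-1}.$$

Then $w\ge\mu/L^4$ and $L^2\le w^{1/3}$.

A Hamming ball of radius $D/4$ contains at most an $e^{-D/8}$ fraction of $\{0,1\}^D$. So in time $2^{O(D)}$ we can greedily encode all strings of length $D/8$ by words of length $D$ with pairwise distance at least $D/4$. Identify each word with its graph, which is a $D$-subset of $\Omega=[D]\times\{0,1\}$.

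Let $s<t$, and let $a$ be a label of group $s$ or of group $t$. Restrict $a$ to the variables common to the two groups, pad with zeros to length $D/8$, and let $S_{st}(a)\subseteq\Omega$ be the encoding. Consistent labels give the same set. Inconsistent labels give sets $S,S'$ with $|S\setminus S'|\ge D/4$.

A *state* of level $t\in\{0,\dots,L\}$ has one register $Z_{ss'}\subseteq\Omega$ for every pair $s<s'$. The register has size $0$, $w$, or $2w$, according to whether none, one, or both of $s,s'$ are at most $t$. There is a single state of level $0$.

Let $z$ be a state of level $t-1$ and let $a$ be a label of group $t$. The *children* of $(z,a)$ are the states of level $t$ that can be obtained from $z$ as follows.

- For each $s>t$, put a $w$-subset of $S_{ts}(a)$ into the empty register $Z_{ts}$.
- For each $s<t$, add to $Z_{st}$ a $w$-subset of $\Omega\setminus S_{st}(a)$ that is disjoint from its present contents.

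Thus $(z,a)$ has at most $d$ children. A state does not record the labels that led to it.

We now define the goods and the persons. There is a good for every state of positive level. There is also a *ticket* for every pair $(z,a)$ as above. Put $v_t=\lceil d^{(t-1)/q}\rceil$ and $T=dv_L\lceil k^{1/q}\rceil$, where $k$ is the number of persons.

- Every state $z$ of level less than $L$ has a *selector*. She has value $T$ for the good of $z$, if there is one, and for each ticket $(z,a)$.
- Every pair $(z,a)$ with $z$ of level $t-1$ has a *collector*. She has value $T$ for the ticket $(z,a)$ and value $v_t$ for the good of each child of $(z,a)$.

All other values are zero, and utilities are additive.

The number of states of each level is at most

$$\binom{2D}{2w}^{L^2}\le(2eL^3)^{2D/L}=2^{O(D)}.$$

Each group has at most $2^{D/8}$ labels, and all values have $O_q(D)$ bits. Hence $N\le2^{c_1\mu/L}$ for an absolute constant $c_1$, and the instance can be built in time $2^{O(\mu/L)}$.

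### 5.2. The Gap

We use the scaled cost $\Psi=d^q\Phi$.

**Lemma 11.** *If the formula is satisfiable, some allocation has $\Psi\le L+1$.*

*Proof.* Fix pairwise consistent labels $a_1,\dots,a_L$. Consider the states reachable from level $0$ using these labels. The two additions to a register come from fixed complementary sets. They never overlap, and both can be recovered from their union. So the reachable states form a complete $d$-ary tree.

For each reachable state $z$ of level $t-1<L$, give the ticket $(z,a_t)$ to the selector of $z$. Give the goods of the $d$ children to the collector $(z,a_t)$. Every other selector takes the good of her state, and every other collector takes her ticket.

The $d^{t-1}$ collectors who receive goods of level $t$ contribute $d^{t-1}v_t^{-q}\le1$ to $\Psi$. The persons with utility $T$ contribute at most $1$ in total. □

Conversely, every finite-cost allocation defines a tree of states. The selector of level $0$ must hold a ticket $(z,a)$. Fix one such ticket and call $a$ the label of $z$. The collector $(z,a)$ lacks her ticket, so she holds the goods of some children of $(z,a)$. These states are the children of $z$ in the tree. Their selectors must in turn hold tickets, and we continue in this way to level $L$.

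Each good has only one owner, so all nodes of the tree are distinct states. Let $n_t\ge1$ be the number of nodes of level $t$, and put $y_t=n_t/d^t\le1$.

**Lemma 12.** *If the formula is unsatisfiable, then $y_L\le e^{-w/100}$.*

*Proof.* The path to a leaf determines labels $a_1,\dots,a_L$. Call the lexicographically first inconsistent pair $(s,t)$ the *type* of the leaf.

Fix a type. For a leaf of this type, write $S=S_{st}(a_s)$, and let $W$ be the set added to $Z_{st}$ at level $t$. At least a quarter of the set $\Omega\setminus S_{st}(a_t)$, from which $W$ is drawn, lies in $S$.

First count the leaves with $|W\cap S|<w/8$. A node of level $t-1$ determines both $a_s$ and $a_t$. If they are inconsistent, Hoeffding's bound shows that at most $de^{-w/32}$ of its children have $|W\cap S|<w/8$. So there are at most $d^Le^{-w/32}$ such leaves.

Now count the other leaves of this type that lie below a fixed node of level $s-1$. This node determines $a_1,\dots,a_s$, and hence $S$. Leaves are distinct states, so it is enough to count the possible final contents of each register $Z_{s't'}$.

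- If $t'<s$, the register is already fixed.
- If $s'<s\le t'$, its first addition is fixed. The pair $(s',t')$ is consistent, so the second addition lies in the known set $\Omega\setminus S_{s't'}(a_{s'})$. There are at most $\binom Dw$ possibilities.
- If $s\le s'$, there are at most $\binom{2D}{2w}\le(2w+1)\binom Dw^2$ possibilities. The inequality holds because the middle term of Vandermonde's sum is the largest.
- The register $Z_{st}$ itself has at least $9w/8$ of its $2w$ elements in $S$. By Hoeffding's bound, at most an $e^{-w/64}$ fraction of all $2w$-subsets of $\Omega$ have this property.

In the product of these bounds, each pair contributes one factor $\binom Dw$ for each of its members that is at least $s$. There are $(L-s+1)(L-1)$ such factors. The product is therefore at most $d^{L-s+1}(2w+1)^{L^2}e^{-w/64}$.

There are at most $d^{s-1}$ nodes of level $s-1$. Summing over the types gives

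$$y_L\le L^2\Big(e^{-w/32}+(2w+1)^{L^2}e^{-w/64}\Big).$$

This is at most $e^{-w/100}$, because $L^2\le w^{1/3}$ and $w$ is large. □

The next lemma shows that a cheap allocation cannot thin the tree too quickly. The exponent $\gamma$ of Lemma 9 appears again here.

**Lemma 13.** *If the formula is unsatisfiable, every allocation has $\Psi\ge2^{-q}\exp(\gamma^Lw/100)$.*

*Proof.* We may assume that the cost is finite. Put $F=2^q\Psi$. The $n_{t-1}$ collectors used at level $t-1$ of the tree share $n_t$ goods. Each of these goods has value $v_t\le2d^{(t-1)/q}$. By Jensen's inequality,

$$F\ge\frac{n_{t-1}}{d^{t-1}}\Big(\frac{d\,n_{t-1}}{n_t}\Big)^q=\frac{y_{t-1}^{\,q+1}}{y_t^{\,q}}.$$

Since $y_0=1$, the case $t=1$ gives $F\ge1$. In general the inequality says that $F/y_t\le(F/y_{t-1})^{1/\gamma}$. By induction, $1/y_L\le F/y_L\le F^{\gamma^{-L}}$. Lemma 12 completes the proof. □

By Lemmas 11 and 13, the optimal $p$-mean welfares in the satisfiable and unsatisfiable cases are separated by a factor $e^\Delta$, where

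$$\Delta\ge\frac1q\Big(\frac{\gamma^L\mu}{100L^4}-\ln\big(2^q(L+1)\big)\Big).\tag{4}$$

**Theorem 14.** *Assume ETH. There is a constant $\kappa>0$ such that the following holds for every fixed rational $p<0$, with $\lambda=\ln(1+1/|p|)$. No deterministic algorithm running in time $O\big(N^{\kappa(\ln\ln N)/\lambda}\big)$ approximates $p$-mean welfare within a constant factor, or even within $O(2^{\sqrt{\log m}})$. This holds already for additive utilities.*

*Proof.* Take $\kappa=\eta/(6c_1)$ and $L=\lfloor(\ln\mu)/(4\lambda)\rfloor$. Then $\gamma^L\ge\mu^{-1/4}$, so (4) gives $\Delta\ge\mu^{2/3}$ for large $\mu$. Also $\log m\le\log N\le\mu$. An algorithm with the stated ratio therefore decides satisfiability: it is enough to evaluate the cost of its output within a factor of two.

For large $\mu$ we have $\ln\ln N\le\ln\mu\le5\lambda L$. The total time, including the construction and the answers to value queries, is at most

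$$\big(2^{c_1\mu/L}\big)^{5\kappa L+O(1)}\le2^{6\kappa c_1\mu}=2^{\eta\mu}.$$

This contradicts ETH. □

## 6. Further Discussion

### 6.1. Extensions

**Fewer levels.** The bounds also match when the recursion is stopped early. Fix $\epsilon>0$, small enough in terms of $p$. Taking $r=\lceil2\ln(1/\epsilon)/\lambda\rceil$ in (3) gives the ratio $O_p(m^\epsilon)$ in time $N^{O(\ln(1/\epsilon)/\lambda)}$.

Conversely, take $L=\lfloor\ln(1/\epsilon)/(4\lambda)\rfloor$ in (4). For large $\mu$ this gives $\Delta\ge\sqrt\epsilon\,\mu$, while $\ln(m^\epsilon)\le\epsilon\mu$. Since $\ln(1/\epsilon)\le5\lambda L$, the calculation in Theorem 14 applies again. Under ETH, no deterministic algorithm reaches the ratio $O(m^\epsilon)$ in time $O\big(N^{\kappa\ln(1/\epsilon)/\lambda}\big)$.

**Max-min fairness for most people.** Let $T^*>0$ be the max-min optimum. The optimal cost is at most $k(T^*)^{-q}$. So the allocation of Theorem 10 costs at most $k(C_p/T^*)^q$. In this one allocation, simultaneously for every $\alpha>0$, at most

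$$k\,(C_p/\alpha)^q$$

persons have utility below $T^*/\alpha$.

Compared with [1, Section 5.1], the exponent $2$ becomes any fixed rational $q>0$, the logarithmic losses disappear, and the utilities may be submodular. In exchange, the running time is $N^{O_q(\log\log N)}$ instead of polynomial.

### 6.2. Open Directions

Our constant $C_p$ is large, and it is unbounded both as $p\to0$ and as $p\to-\infty$. In particular, Theorem 10 does not give a constant factor for max-min allocation itself. It would be interesting to obtain one absolute constant for all $p<0$ within the same running time.

A second question concerns values of $p$ that tend to $0$ as $N$ grows. Nash welfare has a constant-factor approximation in polynomial time, while under ETH no fixed negative mean does. We do not know how fast $|p|$ must shrink for such an approximation to exist.

## References

[1] A. Asadpour and A. Saberi, *An approximation algorithm for max-min fair allocation of indivisible goods*, SIAM Journal on Computing, 39 (2010).

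[2] Y. Azar, D. Panigrahi, and O. Vardi, *Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan*, arXiv:2612.30711, 2026.

[3] É. Bamas, *Lift-and-project integrality gaps for Santa Claus*, SODA, 2025.

[4] É. Bamas, S. Morell, and L. Rohwedder, *The submodular Santa Claus problem*, SODA, 2025.

[5] É. Bamas and L. Rohwedder, *Better trees for Santa Claus*, STOC, 2023.

[6] N. Bansal and M. Sviridenko, *The Santa Claus problem*, STOC, 2006.

[7] S. Barman, U. Bhaskar, A. Krishna, and R. G. Sundaram, *Tight approximation algorithms for p-mean welfare under subadditive valuations*, ESA, 2020.

[8] M. Bateni, M. Charikar, and V. Guruswami, *MaxMin allocation via degree lower-bounded arborescences*, STOC, 2009.

[9] D. Chakrabarty, J. Chuzhoy, and S. Khanna, *On allocating goods to maximize fairness*, FOCS, 2009.

[10] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li, *Approximation algorithms for directed Steiner problems*, Journal of Algorithms, 33 (1999).

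[11] B. R. Chaudhury, J. Garg, and R. Mehta, *Fair and efficient allocations under subadditive valuations*, AAAI, 2021.

[12] Y. Chen, Y. Feng, W. Hu, S. Li, and R. Zhang, *Santa Claus and weighted Nash social welfare with subadditive valuations*, arXiv:2611.05229, 2026.

[13] R. Cole and V. Gkatzelis, *Approximating the Nash social welfare with indivisible items*, STOC, 2015.

[14] J. Garg, E. Husić, A. Murhekar, and L. Végh, *Tractable fragments of the maximum Nash welfare problem*, WINE, 2022.

[15] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, Journal of the American Statistical Association, 58 (1963).

[16] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, Journal of Computer and System Sciences, 63 (2001).

[17] B. Lehmann, D. Lehmann, and N. Nisan, *Combinatorial auctions with decreasing marginal utilities*, Games and Economic Behavior, 55 (2006).

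[18] S. Li and B. Laekhanukit, *Polynomial integrality gap of flow LP for directed Steiner tree*, SODA, 2022.

[19] W. Li, *Constant-factor approximation for generalized max-min degree arborescence in quasi-polynomial time*, arXiv:2612.27203, 2026.

[20] W. Li and J. Vondrák, *A constant-factor approximation algorithm for Nash social welfare with submodular valuations*, FOCS, 2021.

[21] L. S. Shapley, *Complements and substitutes in the optimal assignment problem*, Naval Research Logistics Quarterly, 9 (1962).

[22] D. B. Shmoys and É. Tardos, *An approximation algorithm for the generalized assignment problem*, Mathematical Programming, 62 (1993).
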